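# Optimal Confidence Intervals for the Average Reward of a Black-Box Bandit Algorithm at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandit Simulation for Inference (BSI), due to Praharaj, Chang, Khamaru and Zhang, uses a log of length $n$ to form a confidence interval for the expected average reward of a bandit algorithm over $T$ rounds. Its main theorem needs a parametric reward model, a fixed $T$, a non-degenerate variance and $n\to\infty$. We remove all four requirements. Given only a bound on a reward moment of order above two, we construct an interval with finite-sample coverage for every algorithm and every horizon. For bounded rewards and a balanced log, its expected length is at most $2z_{1-\alpha/2}\,s+O((\Delta T+\sqrt T)/n)$, where $s$ is the efficient standard error and $\Delta$ is the range of the arm means. We prove a matching lower bound that holds separately at each algorithm, horizon $T\ge2$ and regular environment. No valid black-box interval is shorter by more than a constant factor, and the leading constant cannot be lowered. The guarantees extend to policy contrasts and adaptive logs. For exponential-family rewards we also cover the on-policy case $T=n$, with an interval that is essentially no longer than BSI in the regime where BSI is justified.

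## 1 Introduction

The reward earned in one deployment of a bandit algorithm is a single random draw. A decision to deploy again should rest on its expectation. That expectation is a nonlinear function of the environment, because each reward affects every later action. This paper asks:

> *How short can a valid confidence interval for the expected reward of a given algorithm be, and how does the answer change with the horizon?*

### 1.1 Motivating Inference Problem

There are $K\ge2$ arms $a\in\mathcal A$, with reward laws $P=(P_a)$ and means $\mu_a$. A policy $\pi$ draws $A_t$ from $\pi(\cdot\mid\mathcal H_{t-1})$, where $\mathcal H_{t-1}$ is the history, and observes a fresh reward $R_t\sim P_{A_t}$. A behavior policy $\pi_0$ produces a log of length $n$. The estimand is the value of a target policy $\pi_1$,

$$\theta=f_T(P,\pi_1)=\mathbb E_{P,\pi_1}\Big[\frac1T\sum_{t=1}^TR_t\Big].$$

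Praharaj et al. (2026) fit a parametric simulator, run $\pi_1$ in it, and apply the delta method. Their Theorem 1 shows that the resulting Wald interval is asymptotically valid. Their theory leaves three situations open.

- **Long horizons.** The horizon is fixed as $n\to\infty$. This excludes a single deployment, where $\pi_0=\pi_1$ and $T=n$.
- **Unknown reward laws.** Without a parametric family, their Proposition 2 adds twice the worst-case regret, divided by $T$, to the half-width. This term does not shrink with $n$.
- **Vanishing gradients.** Non-degeneracy fails when two arm-symmetric policies are compared on identical arms, which is a natural null hypothesis.

The last failure has a real cost. Take Bernoulli arms and $T=2$. Let $\pi_1$ pick a uniform arm, repeat it after a success, and pick uniformly again after a failure. Its advantage over uniform sampling is $\frac1{2K}\sum_a(\mu_a-\bar\mu)^2$. With identical arms and uniform logging, the studentized plug-in estimate converges in law to $\frac12(\chi^2_{K-1})^{1/2}$, a singular Wald limit of the kind studied by Drton and Xiao (2016). For $K=20$, a nominal 95% interval has limiting coverage near 30%.

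### 1.2 General Inference Objective

An interval is **black-box** if it is computed measurably from the log, an independent seed, and a finite or countable sequence of queries to $\pi_1$. A query submits a history and receives the action probabilities. An interval is **honest** if its coverage is at least $1-\alpha$ for every $\pi_1$ and every environment in the model. We seek an honest black-box interval that is nearly the shortest at each $(P,\pi_1,T)$.

### 1.3 Contributions

1. **Finite-sample coverage with the Wald constant.** Theorem 1 needs no parametric model, no restriction on $T$ and no non-degeneracy. For Bernoulli rewards its leading term is the BSI length.
2. **The optimal length at each instance.** Theorem 2 matches Theorem 1 at all horizons $T\ge2$. At a fixed environment with unequal means, honest black-box intervals can shrink to a point if and only if $T=o(n)$. They can have length $O(n^{-1/2})$ only if $T=O(\sqrt n)$.
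3. **Adaptive logs.** Theorem 3 uses no propensities. It attains the optimal order under an exploration floor, and it has a version that is valid without any exploration condition.
4. **Parametric inference at all horizons.** Theorem 4 extends the BSI limit theorem to growing $T$ and gives finite-sample coverage for all $T$, including $T=n$.

## 2 Related Work

**Inference after adaptive sampling.** Most results concern parameters of the environment. They rely on stability (Lai and Wei, 1982), adaptive weights (Hadad et al., 2021; Zhang et al., 2021) or time-uniform bounds (Howard et al., 2021). The closest work is Praharaj et al. (2026), from which we take the problem and the idea of propagating simulator error through a derivative of $f_T$.

**Offline evaluation of learning algorithms.** Li et al. (2011) study replay, and Mandel et al. (2015, 2016) feed an algorithm from per-arm queues of logged rewards. Our point estimator is the queue evaluator averaged over all orderings, and we claim no novelty for it. Applying Hoeffding's inequality to disjoint replays gives length of order $\sqrt{T/n}$, which can exceed ours by a factor of order $\sqrt T$. Nicol et al. (2014) bootstrap the replay, but their guarantees assume that the algorithm uses a fixed policy.

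**U-statistics.** Our upper bound uses the tools of Hoeffding (1948), Efron and Stein (1981) and Chen and Shao (2007). Studentization of high-order U-statistics is studied by Peng et al. (2021) and Leung et al. (2023). Austern and Mackey (2022) obtain finite-sample intervals of asymptotic Wald length for a mean.

**Limits of black-box inference.** Kim and Barber (2021) and Luo and Barber (2024) bound the power of black-box tests in supervised learning by altering an algorithm on a rare input. The first step of our lower bound adapts their idea to bandits.

## 3 Bandit Simulation for Inference with Nonparametric Reward Distributions

**Assumption 1 (Moments).** For known $q\in(2,\infty]$ and $\sigma>0$, a reward $R(a)\sim P_a$ satisfies $\|R(a)-\mu_a\|_q\le\sigma$ for every arm.

Let $\mathcal P$ be the class of such environments. Bounded, Gaussian, Poisson and sub-Gaussian rewards are all covered for suitable $q$ and $\sigma$. Write $\Delta=\max_a\mu_a-\min_a\mu_a$ and $z=z_{1-\alpha/2}$.

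For a table $X=(X_{a,j})_{a\in\mathcal A,\,j\le T}$, run $\pi_1$ so that the $j$-th pull of arm $a$ returns $X_{a,j}$. Let $h(X)$ be the average reward, in expectation over the policy's own randomization. If the entries are independent with $X_{a,j}\sim P_a$, then $\theta=\mathbb Eh(X)$. Define

$$\psi_a(x)=\sum_{j=1}^T\big(\mathbb E[h(X)\mid X_{a,j}=x]-\theta\big).$$

### 3.1 Finite-Sample Coverage under Static Behavior Policies

Let $\pi_0$ be non-adaptive, and condition on its actions. The log then consists of independent rewards $Y_{a,1},\dots,Y_{a,n_a}\sim P_a$. Put $m=\min_an_a\ge1$ and $\rho=T/m$. The relevant scales are

$$s^2=\sum_a\frac{\mathbb E\psi_a(R(a))^2}{n_a},\qquad b=\frac{\sigma(\sqrt T+m^{1/q})}{m},\qquad r=\rho\Delta+b,$$

$$\ell=\min\Big\{s+r,\ \Delta+\frac{\sigma}{\sqrt m}\Big\}.$$

For Bernoulli arms, $\psi_a(x)=(x-\mu_a)\,\partial f_T/\partial\mu_a$, so $s$ is the BSI standard error.

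> **Algorithm 1 (Model-free BSI, for $\rho\le1/4$).**
>
> 1. Fill each row $a$ of a table with $T$ logged rewards of arm $a$, drawn without replacement in random order.
> 2. Let $\hat\theta$ be the mean of $h$ over all such tables.
> 3. Let $\hat\theta^{-(a,i)}$ be the mean over the tables that omit observation $(a,i)$.
> 4. Return $\hat\theta$ and $\hat s^2=\sum_a\frac{n_a-1}{n_a}\sum_i(\hat\theta-\hat\theta^{-(a,i)})^2$.

These means require finitely many queries and can be approximated by Monte Carlo. As in the analysis of BSI, we treat simulation as exact.

Let $\hat\mu_a$ be the sample means and $\hat\Delta$ their range. Set

$$C_0=1/\Phi'(z+1),\qquad C_1=(1+C_0)\sqrt{2/\alpha},\qquad C_\alpha=16(1+z)C_1,$$

where $\Phi$ is the standard normal distribution function. The interval is

$$I_\alpha=\begin{cases}\big[\hat\theta\pm(z\hat s+C_\alpha\rho\hat\Delta+C_\alpha^2b)\big],&\rho\le1/4,\\[4pt] \big[\min_a\hat\mu_a-\sigma\sqrt{2/(\alpha m)},\ \max_a\hat\mu_a+\sigma\sqrt{2/(\alpha m)}\big],&\rho>1/4.\end{cases}$$

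**Theorem 1 (Model-Free BSI: Static $\pi_0$).** *For every $\alpha\in(0,1)$, $P\in\mathcal P$, $\pi_1$, $T$ and $(n_a)$:*

*(a)* $\mathbb P(\theta\in I_\alpha)\ge1-\alpha$.

*(b) For a constant $C'_\alpha$ depending only on $\alpha$,*

$$\mathbb E|I_\alpha|\le2zs+C'_\alpha\sqrt K\,r\qquad\text{and}\qquad\mathbb E|I_\alpha|\le C'_\alpha\sqrt K\,\ell .$$

*(c) If $\rho\le1/4$ and $s>0$, then for all real $x$,*

$$\big|\mathbb P(\hat\theta-\theta\le x\hat s)-\Phi(x)\big|\le(16+12|x|)\,r/s .$$

Part (c) justifies the plain interval $[\hat\theta\pm z\hat s]$ whenever $r/s\to0$. That interval does not use $\sigma$ or $q$.

**Corollary 1 (Growing Horizons).** *Let $n\to\infty$ with $m/n$ bounded below and $T=o(n)$. Allow $P\in\mathcal P$ and $\pi_1$ to vary with $n$. Then $(\hat\theta-\theta)/\hat s\to\mathcal N(0,1)$ in law under either of the following conditions.*

*(i) $ns^2$ is bounded below and $\Delta T=o(\sqrt n)$.*

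*(ii) The reward variances are bounded below and $\operatorname{Var}_{P,\pi_1}(\sum_{t\le T}\mu_{A_t})/T\to0$.*

Here "bounded below" means by a positive constant. Condition (i) allows $T=o(\sqrt n)$ for bounded gaps, and every $T=o(n)$ for gaps of order $T^{-1/2}$. Condition (ii) allows every $T=o(n)$ for algorithms whose pseudo-regret is concentrated.

### 3.2 Differentiability of $f_T$

The next result holds for every policy and makes the dependence on $T$ explicit. Let $M_a$ be the number of pulls of arm $a$ under $\pi_1$. Write

$$w_a=\mathbb EM_a/T,\qquad v=\operatorname{sd}(h(X)),\qquad \omega=\operatorname{sd}\Big(\frac1T\sum_t\mu_{A_t}\Big)\le\Delta/2.$$

**Proposition 1 (Derivative of $f_T$).** *Let $P\in\mathcal P$.*

*(a) $v\le\omega+\sigma/\sqrt T$ and $\sum_a\mathbb E\psi_a^2\le Tv^2$.*

*(b) $\psi_a(x)=w_a(x-\mu_a)+\phi_a(x)$, where $|\phi_a|\le T\Delta$ and $\sum_a\mathbb E\phi_a^2\le T\omega^2$.*

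*(c) If $x=T\sum_a\chi^2(Q_a\|P_a)\le1$, then*

$$\Big|f_T(Q,\pi_1)-f_T(P,\pi_1)-\sum_a\int\psi_a\,dQ_a\Big|\le vx .$$

### 3.3 Optimality at Every Instance

Call $P$ **$\tau$-regular** if, for some $\tau>0$ and all $a$,

$$\mathbb E|R(a)-\mu_a|\ge\tau\qquad\text{and}\qquad\|R(a)-\mu_a\|_q\le\sigma/2.$$

Thus the rewards are not constant, and the moment bound has some slack.

**Theorem 2 (Lower Bounds).** *Let $\alpha<1/2$, $T\ge2$ and $m\ge pn$ with $p>0$. Let $P$ be $\tau$-regular, let $\pi_1$ be any policy, and let $I$ be any black-box interval that is honest over $\mathcal P$ at the counts $(n_a)$.*

*(a) $\mathbb E|I|\ge c\,\ell$, where $c>0$ depends only on $\alpha$, $p$ and $\tau/\sigma$.*

*(b) Along any sequence of such problems with $r/s\to0$ and $\alpha$ fixed,*

$$\limsup\mathbb P(|I|\le2z's)<1\qquad\text{for every }z'<z.$$

*In contrast, $|I_\alpha|/s\to2z$ in probability when $K$ is fixed.*

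So $\ell$ is the optimal length, up to constants, at each instance. For bounded rewards and fixed $K,p,\sigma,\tau$, it is

$$\ell\asymp s+\frac{\Delta T+\sqrt T}{n}\quad(T\le n),\qquad\qquad\ell\asymp\Delta+\frac1{\sqrt n}\quad(T\ge n).$$

The bound applies to each particular algorithm, such as Thompson sampling, however many simulations are run.

### 3.4 Extension to Policy Contrasts

Let $\delta=f_T(P,\pi_1)-f_T(P,\pi_2)$. Define $\hat\delta$, $\hat s_\delta$ and $s_\delta$ as above, with $h$ replaced by the difference of the two policies' functions $h$.

**Corollary 2 (Policy Contrasts).** *If $P\in\mathcal P$ and $\rho\le1/4$, the interval*

$$\big[\hat\delta\pm(z\hat s_\delta+2C_\alpha\rho\hat\Delta+2C_\alpha^2b)\big]$$

*covers $\delta$ with probability at least $1-\alpha$. Its expected length is at most $2zs_\delta+2C'_\alpha\sqrt K\,r$.*

In the example of Section 1.1, $s_\delta=0$. This interval is valid there and has expected length $O(1/n)$.

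### 3.5 Extension to Adaptive Behavior Policies

Now the counts $\mathbf N=(N_a)$ are random. Write $I_\alpha(\mathbf k)$ for the interval computed from the first $k_a$ rewards of each arm. Write $s(\mathbf k),r(\mathbf k),\ell(\mathbf k)$ for the scales at counts $\mathbf k$, which may be any positive reals.

**Theorem 3 (Model-Free BSI: Adaptive $\pi_0$).** *Let $P\in\mathcal P$.*

*(a) **Exploration floor.** Suppose $\pi_0(a\mid\cdot)\ge p$ for all $a$, and $Ke^{-pn/8}\le\alpha/2$. Put $k_a=\lceil pn/2\rceil$. Report $I_{\alpha/2}(\mathbf k)$ if $\mathbf N\ge\mathbf k$, and $\{0\}$ otherwise. This interval is honest, with expected length at most $(2/p)C'_{\alpha/2}\sqrt K\,\ell(n,\dots,n)$.*

*Conversely, let $\alpha<1/2$, $T\ge2$, and let $P$ be $\tau$-regular. Under any $\pi_0$, every honest black-box interval has expected length at least $c\,\ell(n,\dots,n)$, where $c=c(\alpha,K,\tau/\sigma)>0$. This remains true if coverage is required only for logs generated by the black box $\pi_1$ itself.*

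*(b) **Stable counts.** Fix $K$ and $\eta>0$. Suppose $N_a/\nu_a\to1$ in probability for unknown deterministic $\nu_a\ge1$. Draw an independent $u\sim\mathrm{Unif}[0,1]$ and put*

$$k_a=\big\lceil\exp\big(\eta\lfloor\eta^{-1}\log N_a-u\rfloor+\eta u\big)\big\rceil .$$

*Report $I_\alpha(\mathbf k)$, or $\mathbb R$ if some $N_a=0$. Coverage is at least $1-\alpha-o(1)$, uniformly over $T$ and $\pi_1$. If $r(\nu)/s(\nu)\to0$, the length is at most $(2ze^{\eta/2}+o_P(1))\,s(\nu)$.*

*(c) **Arbitrary $\pi_0$.** Let $j_a=\lfloor\log_2N_a\rfloor$, and let $B$ be the least odd integer with*

$$B\ge8\log\Big(\alpha^{-1}\prod_a(j_a+1)(j_a+2)\Big).$$

*Report $\mathbb R$ if an arm is unobserved or $\min_aN_a<2B$. Otherwise form $B$ consecutive groups, each with $\lfloor2^{j_a}/B\rfloor$ rewards of arm $a$, and compute $I_{1/8}$ on each. Report the median lower and median upper endpoints.*

*With probability at least $1-\alpha$, simultaneously for all $n$, this interval contains $\theta$ and, unless it is $\mathbb R$, has length at most $C\sqrt K\,\{\sqrt B\,s(\mathbf N)+B\,r(\mathbf N)\}$. Here $C$ is an absolute constant.*

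## 4 Bandit Simulation for Inference: Parametric Reward Distributions

Theorem 3(a) shows that black-box on-policy intervals at $T=n$ cannot be shorter than order $\Delta$ without a model. We now show what a parametric model allows.

Let each arm follow a natural exponential family whose sufficient statistic has the reward as a coordinate. Let the joint parameter $\lambda^*\in\mathbb R^d$ lie in a compact subset $\Lambda$ of the interior of the natural parameter space. Suppose $\pi_0$ can be simulated, and write $f(\lambda)=f_T(P_\lambda,\pi_1)$.

Let $\hat\lambda$ be an estimator with values in that interior, and let $V$ be an invertible matrix computed from the log. For fixed $\eta\in(0,1]$, and with $0/0=0$, put

$$S(\lambda)=\max\Big\{\frac{|\nabla f(\lambda)^\top(\hat\lambda-\lambda)|}{\|V^{-\top}\nabla f(\lambda)\|},\ \eta\|V(\hat\lambda-\lambda)\|\Big\}.$$

Let $c(\lambda)$ be the $(1-\alpha)$-quantile of $S(\lambda)$ under $(P_\lambda,\pi_0)$. Let $I^{\rm par}$ be the smallest closed interval containing $\{f(\lambda):\lambda\in\Lambda,\ S(\lambda)\le c(\lambda)\}$. This combines Monte Carlo test inversion (Dufour, 2006) with the directional tests and refined projections used under weak identification (Kleibergen, 2005; Chaudhuri and Zivot, 2011).

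**Assumption 2 (Normality of $\hat\lambda$).** Uniformly over $\lambda^*\in\Lambda$, $V(\hat\lambda-\lambda^*)\to\mathcal N(0,\mathrm I)$ in law, and both $\|V\|/\sqrt n$ and $\sqrt n\|V^{-1}\|$ are bounded in probability.

This is the root-$n$ case of Assumption 3 of Praharaj et al. Call the design **stable** if also $V/\sqrt n-\Gamma_{\lambda^*}\to0$ in probability, uniformly, for deterministic matrices $\Gamma_{\lambda^*}$. This is the setting of their Theorem 1 with uniformly nonsingular covariance. The BSI standard error is $\hat s_{\rm par}=\|V^{-\top}\nabla f(\hat\lambda)\|$.

**Theorem 4 (Parametric BSI at Every Horizon).**

*(a) For all $n,T,\pi_0,\pi_1$ and $\lambda^*\in\Lambda$, $\mathbb P(\theta\in I^{\rm par})\ge1-\alpha$.*

*(b) Let $\Omega(x)=\sup\{|f(\lambda)-f(\lambda^*)|:\lambda\in\Lambda,\ \|\lambda-\lambda^*\|\le x\}$. Under Assumption 2, $|I^{\rm par}|\le2\,\Omega(O_P(n^{-1/2}))$, uniformly in $T$ and $\pi_1$. For $\alpha<1/2$, every interval valid over $\Lambda$ has expected length at least $c\,\Omega(c/\sqrt n)$, where $c>0$ depends only on $\alpha$ and the model.*

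*(c) Under Assumption 2, along any sequence with $\Delta T+\sqrt T=o(\sqrt n\,\|\nabla f(\lambda^*)\|)$,*

$$I^{\rm par}\subseteq\big[f(\hat\lambda)\pm(c_*+o_P(1))\,\hat s_{\rm par}\big],\qquad c_*=(\chi^2_{d,1-\alpha})^{1/2}.$$

*If the design is also stable, then $(f(\hat\lambda)-\theta)/\hat s_{\rm par}\to\mathcal N(0,1)$. In that case $c_*$ can be replaced by the $(1-\alpha)$-quantile of $\max(|Z_1|,\eta\|Z\|)$ for $Z\sim\mathcal N(0,\mathrm I_d)$. This quantile tends to $z$ as $\eta\to0$.*

Part (c) recovers the widths in Theorems 1 and 2 of Praharaj et al., now for growing horizons. Part (a) keeps coverage when its growth condition fails.

## 5 Discussion

Inference on a black-box bandit algorithm costs one efficient standard error plus a term of order $\Delta T/n$, up to the remaining terms in $r$. The second cost is unavoidable, because a reward too rare to appear in the log can change the algorithm's later behavior. A parametric model excludes such rewards.

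The results have limits. The constant $C_\alpha$ is explicit but very large, so at moderate sample sizes the practical procedure is $[\hat\theta\pm z\hat s]$. We have not optimized the dependence on $K$ or on the imbalance of the log, and we do not claim that Theorem 3(c) is optimal. Monte Carlo error is not analyzed, and we report no experiments.

## Appendix A: Theory Results

### A.1 Proof of Theorem 1: Model-Free BSI with Static $\pi_0$

We index the logged rewards by a single letter $i$ when convenient. Put

$$\xi_{a,i}=\frac{\psi_a(Y_{a,i})}{n_a},\quad L=\sum_i\xi_i,\quad U=\hat\theta-\theta-L,\quad\gamma=\big\|\max_i|\xi_i|\big\|_2,\quad\kappa=\max(\rho v,\gamma).$$

Split $\psi_a$ as in Proposition 1(b).

- The maximum of $w_a|Y_{a,i}-\mu_a|/n_a$ has $L^q$ norm at most $\sigma(\sum_aw_a^qn_a^{1-q})^{1/q}\le\sigma m^{1/q-1}$. The final bound is immediate for $q=\infty$.
- The maximum of $|\phi_a(Y_{a,i})|/n_a$ is at most $\rho\Delta$. Its second moment is at most $\sum_a\mathbb E\phi_a^2/n_a\le\rho\omega^2$.

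Together with Proposition 1(a), this gives

$$\gamma\le\sigma m^{1/q-1}+\min(\rho\Delta,\omega\sqrt\rho),\qquad\kappa\le r,\qquad s\le v\sqrt\rho,\qquad s\sqrt\rho\le r.\tag{1}$$

For a square-integrable function $F$ of the log, let $\mathbb E_iF$ integrate out the $i$-th reward. Let $F^{(i)}$ replace that reward by an independent copy. Define

$$\mathcal E(F)=\sum_i\mathbb E(F-\mathbb E_iF)^2=\tfrac12\sum_i\mathbb E(F-F^{(i)})^2=\sum_i\mathbb E(F-F^{(i)})_+^2.$$

Then $\mathcal E^{1/2}$ is a seminorm. If $F_j$ is the degree-$j$ part of the Hoeffding decomposition of $F$, then $\mathcal E(F)=\sum_jj\,\mathbb EF_j^2\ge\operatorname{Var}F$ (Efron and Stein, 1981).

The next two lemmas hold for any square-integrable function $h$ of the table.

**Lemma 1 (Linearization).** *If $\rho\le1/4$, then $\mathbb EU=0$ and*

$$\mathcal E(U)\le2\kappa^2,\qquad\mathcal E(\hat s)\le25\kappa^2,\qquad s-5\kappa\le\mathbb E\hat s\le s+2\kappa.$$

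*Proof.* Symmetrize $h$ within each row. This leaves $\hat\theta$ and $\psi_a$ unchanged and does not increase the variance. For a nonzero multi-index $k=(k_a)$, let $W_k$ be the total variance of the Hoeffding terms that involve $k_a$ entries of row $a$. Then $\sum_kW_k\le v^2$.

Averaging over tables gives an orthogonal decomposition $\hat\theta-\theta=\sum_kU_k$. Here $U_k$ is $\prod_a\binom T{k_a}$ times an average of $\prod_a\binom{n_a}{k_a}$ orthogonal copies of one Hoeffding term. Hence

$$\mathbb EU_k^2=W_k\prod_a\binom T{k_a}\Big/\binom{n_a}{k_a}\le\rho^{|k|}W_k.\tag{2}$$

The terms with $|k|=1$ sum to $L$. For $j\ge2$ we have $j\rho^j\le2\rho^2$ and $j^2\rho^j\le4\rho^2$. Therefore $\mathcal E(U)\le2\rho^2v^2$.

Write $\hat s=\|J\|$, where $J_{a,i}=\sqrt{(n_a-1)/n_a}\,(\hat\theta-\hat\theta^{-(a,i)})$. Decompose $J=\sum_kJ^k$ in the same way. The statistic $U_k$ is the average over $i$ of $U_k^{-(a,i)}$, so symmetry gives $\mathbb E[U_kU_k^{-(a,i)}]=\mathbb EU_k^2$. Applying (2) with $n_a-1$ in place of $n_a$, and using $k_a\le n_a/4$, we get

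$$\mathbb E(U_k-U_k^{-(a,i)})^2=\frac{k_a}{n_a-k_a}\mathbb EU_k^2,\qquad\mathbb E\|J^k\|^2\le\tfrac43|k|\rho^{|k|}W_k.$$

Every coordinate of $J^k$ has Hoeffding degree $|k|$, and distinct $k$ are orthogonal. So $J^{\rm rem}=\sum_{|k|\ge2}J^k$ satisfies

$$\mathbb E\|J^{\rm rem}\|^2\le\tfrac83\kappa^2,\qquad\sum_i\mathbb E\|J^{\rm rem}-J^{{\rm rem},(i)}\|^2\le\tfrac{32}3\kappa^2.\tag{3}$$

The linear part is $J^{\rm lin}_{a,i}=\sqrt{n_a/(n_a-1)}\,(\xi_{a,i}-\bar\xi_a)$, where $\bar\xi_a$ is the average within arm $a$. It has $\mathbb E\|J^{\rm lin}\|^2=s^2$. Thus

$$s^2\le\mathbb E\hat s^2\le s^2+\tfrac83\kappa^2.\tag{4}$$

Let $e=J/\|J\|$, with $e=0$ if $J=0$. Its coordinates sum to zero within each arm, because those of $J$ do. By convexity of the norm, and since $n_a\ge4$,

$$\hat s-\hat s^{(i)}\le\langle e,J-J^{(i)}\rangle\le\sqrt{4/3}\,|e_i|\,|\xi_i-\xi_i'|+\|J^{\rm rem}-J^{{\rm rem},(i)}\|.$$

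The copy $\xi_i'$ is centered and independent of the log, so

$$\sum_i\mathbb E\,e_i^2(\xi_i-\xi_i')^2=\mathbb E\sum_ie_i^2(\xi_i^2+\mathbb E\xi_i^2)\le2\gamma^2.$$

Minkowski's inequality and (3) give $\mathcal E(\hat s)^{1/2}\le(\sqrt{8/3}+\sqrt{32/3})\kappa\le5\kappa$. The bounds on $\mathbb E\hat s$ follow from (4) and $\operatorname{Var}\hat s\le25\kappa^2$. ∎

**Lemma 2 (Gaussian Quantiles).** *Let $F$ be centered, and let $D>0$ satisfy $D\ge13\gamma+2\mathcal E(F)^{1/2}$. If $s>0$, then*

$$\sup_x|\mathbb P(L+F\le sx)-\Phi(x)|\le D/s.$$

*For every $s\ge0$, $\mathbb P(L+F>zs+C_1D)\le\alpha/2$. Both claims also hold with $-L$ in place of $L$.*

*Proof.* We use Theorem 2.1 of Chen and Shao (2007), which gives the following. Let $Y_i$ be independent, let $g_i=g_i(Y_i)$ be centered with $\sum_i\mathbb Eg_i^2=1$, and put $W=\sum_ig_i$. Let $G$ be a function of the data, and let $G_i$ be a function of $(Y_j)_{j\ne i}$. Then

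$$\sup_x|\mathbb P(W+G\le x)-\Phi(x)|\le6.1\beta+\mathbb E|WG|+\sum_i\mathbb E|g_i(G-G_i)|,$$

where $\beta=\sum_i\mathbb E[g_i^2\min(1,|g_i|)]$.

Take $g_i=\xi_i/s$, $G=F/s$ and $G_i=\mathbb E_iG$. By Cauchy–Schwarz, the last two terms total at most $2\mathcal E(F)^{1/2}/s$.

To bound $\beta$, put $\bar\gamma=\gamma/s$ and let $y>\bar\gamma$. The events $\{|g_i|>y,\ \max_{j\ne i}|g_j|\le y\}$ are disjoint. Independence and Markov's inequality then give

$$\sum_i\mathbb E\big[g_i^2\mathbf 1\{|g_i|>y\}\big]\le\frac{\bar\gamma^2}{1-\bar\gamma^2/y^2}.\tag{5}$$

The variable $\sum_ig_i^2\mathbf 1\{|g_i|\le1\}$ has second moment at most $2$. By Cauchy–Schwarz, $\sum_i\mathbb E|g_i|^3\mathbf 1\{|g_i|\le1\}\le\sqrt2\,\bar\gamma$. If $\bar\gamma\le1/2$, then (5) yields $\beta\le(\sqrt2+2/3)\bar\gamma$. Otherwise $\beta\le1\le2\bar\gamma$. In both cases $6.1\beta\le13\bar\gamma$, which proves the first claim.

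For the second claim, suppose first that $s\ge C_0D$. Then

$$\mathbb P(L+F>zs+C_0D)\le\frac\alpha2-\frac{C_0D}{s}\Phi'(z+1)+\frac Ds=\frac\alpha2.$$

If $s<C_0D$, then $\operatorname{sd}(L+F)\le(1+C_0)D$, and Chebyshev's inequality gives the claim. The sign of $L$ played no role. ∎

**Coverage.** Choose distinct arms $a^+$ and $a^-$ with the largest and smallest means.

Suppose $\rho>1/4$. We have $\theta\in[\mu_{a^-},\mu_{a^+}]$, so Chebyshev's inequality for these two sample means proves (a).

Suppose $\rho\le1/4$. Put $\Xi=\hat\mu_{a^+}-\hat\mu_{a^-}-\Delta$. Then $\hat\Delta\ge\Delta+\Xi$, and

$$\rho\,\mathcal E(\Xi)^{1/2}\le\rho\sigma\sqrt{2/m}\le b/\sqrt2.$$

Let $F_\pm=\pm U-z(\hat s-\mathbb E\hat s)-C_\alpha\rho\,\Xi$. By Lemma 1 and (1), Lemma 2 applies to $F_\pm$ with

$$D=(16+10z)r+\sqrt2\,C_\alpha b.$$

If $\pm(\hat\theta-\theta)$ exceeds the half-width of $I_\alpha$, then

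$$\pm L+F_\pm>zs+(C_\alpha-5z)r+C_\alpha(C_\alpha-1)b\ge zs+C_1D.$$

The last step uses $C_\alpha-5z\ge(16+10z)C_1$ and $C_\alpha-1\ge\sqrt2\,C_1$. Each sign has probability at most $\alpha/2$, which proves (a).

**Length.** In both cases $\mathbb E\hat\Delta\le\Delta+2\sigma\sqrt{K/m}$.

If $\rho\le1/4$, then $\rho\,\mathbb E\hat\Delta\le\rho\Delta+\sqrt K\,b$ and $\mathbb E\hat s\le s+2r$. This gives the first bound in (b). By (1) and Proposition 1(a), $s+r\le3(\Delta+\sigma/\sqrt m)$. Hence $s+r\le3\ell$, which gives the second bound.

If $\rho>1/4$, the expected length is at most $\Delta+(2\sqrt K+2\sqrt{2/\alpha})\sigma/\sqrt m$. Both bounds follow from $\Delta+\sigma/\sqrt m\le4r$.

**Normal approximation.** Apply Lemma 2 to $F=U-x(\hat s-\mathbb E\hat s)$ at the point $x\,\mathbb E\hat s/s$. The error is at most $(16+10|x|)\kappa/s$. Also $|\Phi(x\,\mathbb E\hat s/s)-\Phi(x)|\le2|x|\kappa/s$. Hence

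$$|\mathbb P(\hat\theta-\theta\le x\hat s)-\Phi(x)|\le(16+12|x|)\,\kappa/s,\tag{6}$$

and (c) follows from $\kappa\le r$. ∎

### A.2 Proof of Proposition 1: Derivative of $f_T$

Represent the policy's randomization by an independent seed. With $\bar\mu_T=\frac1T\sum_t\mu_{A_t}$,

$$\frac1T\sum_tR_t=\bar\mu_T+\frac1T\sum_{a,j}\mathbf 1\{M_a\ge j\}(X_{a,j}-\mu_a).\tag{7}$$

**Part (a).** The last term equals the martingale average $\frac1T\sum_t(R_t-\mu_{A_t})$, whose variance is at most $\sigma^2/T$. Averaging over the seed cannot increase variance, so $v\le\omega+\sigma/\sqrt T$.

The variables $\mathbb E[h\mid X_{a,j}]-\theta$ are projections of $h-\theta$ on orthogonal subspaces. Their second moments therefore sum to at most $v^2$. Cauchy–Schwarz over $j$ gives $\sum_a\mathbb E\psi_a^2\le Tv^2$.

**Part (b).** The event $\{M_a\ge j\}$ does not depend on $X_{a,j}$, because that entry is read only after the $j$-th pull has been chosen. Fix $X_{a,j}=x$ in (7). Every other summand has mean zero, by integrating over its own entry first. The summand $(a,j)$ contributes $\mathbb P(M_a\ge j)(x-\mu_a)/T$. Summing over $j$ gives the decomposition, with

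$$\phi_a(x)=\sum_j\big(\mathbb E[\bar\mu_T\mid X_{a,j}=x]-\mathbb E\bar\mu_T\big).$$

The variable $\bar\mu_T$ lies in an interval of length $\Delta$, so $|\phi_a|\le T\Delta$. The projection argument of part (a) gives $\sum_a\mathbb E\phi_a^2\le T\omega^2$.

**Part (c).** Let $\zeta_a=dQ_a/dP_a-1$. The remainder equals

$$\mathbb E\Big[(h-\theta)\Big(\prod_{a,j}(1+\zeta_a(X_{a,j}))-1-\sum_{a,j}\zeta_a(X_{a,j})\Big)\Big].$$

By orthogonality, the second factor has second moment $\prod_a(1+\mathbb E\zeta_a^2)^T-1-x\le e^x-1-x\le x^2$. Cauchy–Schwarz finishes the proof. ∎

We record one consequence. Suppose every reward variance is at least $\tau^2$. Since $\sum_aw_a^2/n_a\ge1/n$, part (b) and the triangle inequality give

$$s\ge\tau/\sqrt n-\omega\sqrt\rho.\tag{8}$$

### A.3 Proofs of Corollaries 1 and 2

For Corollary 1, by (6) it suffices to show that $\kappa/s\to0$. Lemma 1 then also gives $\hat s/s\to1$ in probability.

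Under (i), $\kappa\le r=o(n^{-1/2})$. Under (ii), $\omega\sqrt\rho=o(n^{-1/2})$. Then (1) and Proposition 1(a) give $\kappa=o(n^{-1/2})$, while (8) bounds $\sqrt n\,s$ below.

For Corollary 2, apply Section A.1 to half the difference of the two functions $h$. By the triangle inequality it satisfies $\kappa\le r$. For $\rho\le1/4$, this is the only property used to prove coverage and the first length bound. Multiply the resulting interval by two. ∎

### A.4 Proof of Theorem 2: Lower Bounds

Put $\delta_0=(1-2\alpha)/4$. Below, $c>0$ depends only on $\alpha$, $p$ and $\tau/\sigma$, and may change from line to line.

**Two-point bound.** Suppose the logs under $Q,Q'\in\mathcal P$ are each within total variation $\delta_0$ of the log under $P$. Suppose also that, under $P$, the procedure almost surely returns the same interval for a policy $\pi'$ as for $\pi_1$. By honesty, that interval contains both $f_T(Q,\pi')$ and $f_T(Q',\pi')$ with $P$-probability at least $1-2\alpha-2\delta_0=2\delta_0$. Hence

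$$\mathbb E|I|\ge2\delta_0\,|f_T(Q,\pi')-f_T(Q',\pi')|.\tag{9}$$

**Tilts.** Let $\tilde g_a$ be centered under $P_a$, with $\sum_an_a\mathbb E\tilde g_a^2\le1$ and $|u\tilde g_a|\le1/2$. Define $dQ^u_a=(1+u\tilde g_a)\,dP_a$.

Under $Q_a^u$, the $L^q$ norm of $R(a)-\mu_a$ is at most $3\sigma/4$, and the mean moves by at most $\sigma/4$. So $Q^u\in\mathcal P$. The likelihood ratio $\mathcal L_u$ of the log satisfies $\mathbb E\mathcal L_u^2\le e^{u^2}$. For $0\le u\le1$, the total variation distance is therefore at most $\frac12(e^{u^2}-1)^{1/2}\le u$.

**Step 1: a reward that is never observed.** Under $(P,\pi_1)$, the rewards appearing in the queries form a countable family of random variables. Each has countably many atoms. We can therefore choose

$$y\in[\sigma n^{1/q}/16,\ \sigma n^{1/q}/8]$$

such that, for every $a$, the values $\mu_a\pm y$ are not atoms of $P_a$ and almost surely appear in no query.

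Let $\pi'$ agree with $\pi_1$ until the history contains a pair $(a,\mu_a\pm y)$. From then on it plays $a^+$ or $a^-$, according to the sign in the first such pair. Under $P$, the procedure almost surely returns the same interval for $\pi'$ and $\pi_1$.

With $\epsilon=\delta_0/n$, let $Q_a^\pm$ draw from $P_a$ with probability $1-\epsilon$ and return $\mu_a\pm y$ otherwise. Its centered $L^q$ norm is at most $\sigma/2+\epsilon^{1/q}y+\epsilon y\le\sigma$. The logs are within total variation $n\epsilon=\delta_0$ of the log under $P$.

Couple the runs of $\pi'$ under $Q^+$ and $Q^-$. Their actions agree up to and including the first contaminated round, and are $a^+$ and $a^-$ afterwards. Therefore

$$f_T(Q^+,\pi')-f_T(Q^-,\pi')=2\epsilon y+\frac\Delta T\sum_{t=1}^T\big(1-(1-\epsilon)^{t-1}\big)\ge2\epsilon y+\frac\Delta4\min\{1,\epsilon(T-1)\}.$$

The inequality uses concavity in $t$ and $1-e^{-x}\ge\frac12\min(1,x)$. By (9), $T\ge2$ and $m\ge pn$,

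$$\mathbb E|I|\ge c\,r_0,\qquad r_0=\Delta\min(1,\rho)+\sigma m^{1/q-1}.\tag{10}$$

**Step 2: the case $\rho\le1/4$.** Regularity implies that all variances are at least $\tau^2$. Multiplying (8) by $\sqrt\rho$ gives $\tau\sqrt{pT}/m\le s+r_0$. Hence

$$r\le C_2(s+r_0),\qquad C_2=1+\frac{\sigma}{\tau\sqrt p}.$$

If $s\le2r_0$, then (10) proves part (a).

Otherwise (1) gives $\gamma/s\le1/2$ and $\rho v\le2C_2s$. Let $g_a=\psi_a/(n_as)$, and let $\tilde g_a$ be the centered version of $g_a\mathbf 1\{|g_a|\le1\}$. Take $u=\min\{\delta_0,1/(6C_2)\}$. The conditions on tilts hold, since $|\tilde g_a|\le2$. By (5),

$$\sum_a\int\psi_a\,dQ_a^u=us\sum_an_a\mathbb E\big[g_a^2\mathbf 1\{|g_a|\le1\}\big]\ge\tfrac23us.$$

Proposition 1(c) applies with $x\le\rho u^2$, and gives

$$f_T(Q^u,\pi_1)-\theta\ge\tfrac23us-2C_2u^2s\ge us/3.$$

By (9) with $Q'=P$ and $\pi'=\pi_1$, we get $\mathbb E|I|\ge cs$. Since $r\le2C_2s$, part (a) follows.

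**Step 3: the case $\rho>1/4$.** Let $\tilde g_a$ be the centered version of $\operatorname{sign}(x-\mu_a)/\sqrt n$, and take $u=\delta_0$. Every mean rises by at least $\delta_0\tau/\sqrt n$. The value of any policy lies between the extreme means, so (9) gives

$$\mathbb E|I|\ge2\delta_0\big(\delta_0\tau/\sqrt n-\Delta\big).$$

By (10), also $\mathbb E|I|\ge c\Delta$. Together these give $\mathbb E|I|\ge c(\Delta+\sigma/\sqrt m)$, which completes part (a).

**Step 4: the leading constant.** Let $r/s\to0$. By (1), $\rho\to0$ and $\bar\gamma=\gamma/s\to0$. Lemma 1 and the bound on $\mathbb E\hat\Delta$ give $|I_\alpha|/s\to2z$ in probability.

Now let $\tilde g_a$ be the centered version of $g_a\mathbf 1\{|g_a|\le\sqrt{\bar\gamma}\}$. By (5) and Proposition 1(c), for each fixed $u$,

$$\sum_an_a\mathbb E\tilde g_a^2\to1,\qquad f_T(Q^u,\pi_1)=\theta+(u+o(1))s.$$

Since $|\tilde g_a|\le2\sqrt{\bar\gamma}\to0$, the sum $W=\sum_{a,i}\tilde g_a(Y_{a,i})$ converges in law to $\mathcal N(0,1)$. The sum of the squared terms converges to $1$ in probability. Expanding the logarithm gives $\mathcal L_u=\exp(uW-u^2/2+o_P(1))$.

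Suppose that $\mathbb P(|I|\le2z's)\to1$ along a subsequence, for some $0\le z'<z$. Fix $z''\in(z',z)$ and an integer $H$, and put $u_j=2jz''$ for $j=1,\dots,H$. The events

$$E_j=\{f_T(Q^{u_j},\pi_1)\in I,\ |I|\le2z's\}$$

are eventually disjoint. By Cauchy–Schwarz and the bound on $\mathbb E\mathcal L_u^2$, the length restriction also has probability tending to one under $Q^{u_j}$. Honesty then gives $\mathbb P_{Q^{u_j}}(E_j)\ge1-\alpha-o(1)$. The same second-moment bound gives uniform integrability, so

$$H(1-\alpha)\le\lim\mathbb E\max_j\mathcal L_{u_j}=\int\max_j\Phi'(x-u_j)\,dx=1+(H-1)(2\Phi(z'')-1).$$

For large $H$ this contradicts $z''<z$. ∎

### A.5 Proof of Theorem 3: Adaptive $\pi_0$

Generate the log from independent i.i.d. stacks $Y_{a,1},Y_{a,2},\dots$, one for each arm (Lattimore and Szepesvári, 2020, Section 4.6). Theorem 1 applies to $I_\alpha(\mathbf k)$ for every deterministic $\mathbf k$, whether or not the log reveals those entries. The definitions give, for $A\ge1$ and $\mathbf k\ge\mathbf k'/A$,

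$$s(\mathbf k)\le\sqrt A\,s(\mathbf k'),\qquad r(\mathbf k)\le A\,r(\mathbf k'),\qquad\ell(\mathbf k)\le A\,\ell(\mathbf k').\tag{11}$$

**Part (a).** Each $N_a$ stochastically dominates a $\mathrm{Bin}(n,p)$ variable. Chernoff's bound gives $\mathbb P(\mathbf N\not\ge\mathbf k)\le Ke^{-pn/8}\le\alpha/2$. Coverage and length follow from Theorem 1 and (11).

For the converse, the log can be generated from a seed and the first $n$ entries of each stack. In the on-policy case this takes $n$ additional queries. Any interval of the stated kind is thus an honest black-box interval at the fixed counts $(n,\dots,n)$. Apply Theorem 2(a) with $p=1/K$.

**Part (b).** The rounding satisfies $e^{-\eta}N_a\le k_a\le N_a$. Let $\mathbf k^*$ be the same rounding applied to $\nu$. It depends only on $u$, so it is independent of the stacks.

The roundings of $N_a$ and $\nu_a$ differ only if a point of $\eta(\mathbb Z+u)$ lies between their logarithms. Hence

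$$\mathbb P(\mathbf k\ne\mathbf k^*)\le\sum_a\mathbb E\min\big\{1,|\log(N_a/\nu_a)|/\eta\big\}\to0.$$

This bound does not involve $T$ or $\pi_1$, which proves the coverage claim.

If $r(\nu)/s(\nu)\to0$, then $T/\min_a\nu_a\to0$ by the last inequality in (1), whose proof allows real counts. Lemma 1 gives $|I_\alpha(\mathbf k^*)|=2z\,s(\mathbf k^*)+O_P(r(\mathbf k^*))$. Now apply (11) with $A=e^\eta$.

**Part (c).** We combine the usual median trick with a union bound over dyadic counts. Fix a deterministic $(j_a)$ for which the group sizes $k_a=\lfloor2^{j_a}/B\rfloor$ are positive.

Call a group good if its interval covers $\theta$ and has length at most $\ell_0=8C'_{1/8}\sqrt K\,\ell(\mathbf k)$. The groups are independent. By Theorem 1 and Markov's inequality, each is good with probability at least $3/4$. By Hoeffding's inequality, a majority is good except with probability at most

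$$e^{-B/8}\le\alpha\prod_a\frac1{(j_a+1)(j_a+2)}.$$

These bounds sum to at most $\alpha$ over all $(j_a)$.

When a majority is good, the two median endpoints lie in $[\theta-\ell_0,\theta]$ and $[\theta,\theta+\ell_0]$. Finally, $\min_aN_a\ge2B$ implies $k_a\ge N_a/(4B)$ for all $a$. So (11) gives the length bound. ∎

### A.6 Proof of Theorem 4: Parametric BSI

Let $\mathcal C=\{\lambda\in\Lambda:S(\lambda)\le c(\lambda)\}$ and $\bar c=\sup_\Lambda c(\lambda)$.

**Part (a).** By the definition of $c(\lambda^*)$, the set $\mathcal C$ contains $\lambda^*$ with probability at least $1-\alpha$.

**Part (b).** By Cauchy–Schwarz, $S(\lambda)\le\|V(\hat\lambda-\lambda)\|$. Assumption 2 therefore gives $\limsup\bar c\le(\chi^2_{d,1-\alpha})^{1/2}$, uniformly in $T$ and $\pi_1$. Each $\lambda\in\mathcal C$ satisfies $\|\lambda-\hat\lambda\|\le\|V^{-1}\|\bar c/\eta$. So $\mathcal C\cup\{\hat\lambda\}$ lies within $O_P(n^{-1/2})$ of $\lambda^*$, which proves the upper bound.

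For $\lambda$ near $\lambda^*$, the Kullback–Leibler divergence between the two logs is at most $Cn\|\lambda-\lambda^*\|^2$, by data processing from the stacks. Pinsker's inequality and the argument for (9), with $\pi'=\pi_1$, give the lower bound.

**Part (c).** Work on a compact neighborhood of $\Lambda$ in the interior of the natural parameter space. Constants depend only on the model.

The weight $w_a(\lambda)$ is the mean of a $[0,1]$-valued function of the table. The table's score has second moment $O(T)$, and its log-likelihood has a Hessian of norm $O(T)$. Differentiation under the integral is valid in an exponential family, and gives $\|\nabla w_a\|\le C\sqrt T$ and $\|\nabla^2w_a\|\le CT$. Since $f=\mu_1+\sum_a(\mu_a-\mu_1)w_a$,

$$\|\nabla f(\lambda)\|\le C\big(1+\Delta(\lambda)\sqrt T\big),\qquad\|\nabla^2f(\lambda)\|\le C\big(\sqrt T+\Delta(\lambda)T\big).$$

The first bound and the growth condition force $T=o(n)$. On any ball of radius $O(n^{-1/2})$ about $\lambda^*$, we then have $\Delta(\lambda)T\le\Delta T+O(\sqrt T)$. By the second bound, uniformly on that ball,

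$$\nabla f(\lambda)=\nabla f(\lambda^*)+o(\|\nabla f(\lambda^*)\|).\tag{12}$$

By Assumption 2, $\hat s_{\rm par}$ has exact order $\|\nabla f(\lambda^*)\|/\sqrt n$ in probability. Hence, uniformly over $\lambda\in\mathcal C$,

$$|f(\hat\lambda)-f(\lambda)|\le|\nabla f(\lambda)^\top(\hat\lambda-\lambda)|+o_P(\hat s_{\rm par})\le(\bar c+o_P(1))\,\hat s_{\rm par}.$$

This proves the inclusion.

Now let the design be stable, and take any sequence $\lambda_n\in\Lambda$ of true parameters with nonzero gradients. The direction of $V^{-\top}\nabla f(\lambda_n)$ is within $o_P(1)$ of a deterministic unit vector. Passing to subsequences and using rotation invariance, $S(\lambda_n)$ converges in law to $\max(|Z_1|,\eta\|Z\|)$. A zero gradient only removes the first term of the maximum. This gives the smaller bound on $\limsup\bar c$.

Taking $\lambda_n=\lambda^*$ and applying (12), the same argument gives $(f(\hat\lambda)-\theta)/\hat s_{\rm par}\to\mathcal N(0,1)$. ∎
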